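# Graph Neural Networks on Relatively Sparse Graphs with Inserted Points: A Sharp Threshold and a Branched Transport Limit in Dimensions Two to Four

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph neural networks (GNNs) on geometric graphs approximate manifold neural networks (MNNs) when the nodes are independent uniform samples. We determine how far this hypothesis can be relaxed when $m$ arbitrary points of the ambient space are added to $n$ samples. The manifold is smooth, closed and connected, of dimension $d\in\{2,3,4\}$. Points within distance $\sqrt\epsilon\to0$ are joined with equal weights, the Laplacian is unnormalized, and the degree is at least a large constant times $\log n$. For the class of GNNs whose frequency responses are continuous and have a limit at infinity, we prove that convergence survives every insertion if and only if $m=o(n\epsilon^{(d-1)/4})$. At the critical scale we find the exact limit of the worst-case error of the filter $(1+\lambda)^{-1}$. It is the value of a branched transport problem with exponent $2/3$. A large multiple of the critical number of points makes any fixed network in the class behave, to a prescribed accuracy, as if the graph were complete.**

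***Index Terms*—Graph neural networks, manifold neural networks, relatively sparse graphs, outliers, branched transport**

## I. INTRODUCTION

Point clouds are often processed by connecting nearby points and running a graph neural network (GNN) on the resulting graph. If the points come from a manifold, the GNN is expected to approximate a manifold neural network (MNN), so that its output reflects the shape rather than the particular sample. Wang, Ruiz and Ribeiro [1], [2] study this approximation on relatively sparse graphs, whose degree is of order $\log n$, and apply it to point-cloud classification. Every node in their analysis is an independent uniform sample. Measured point clouds also contain spurious points, and adding points is a known way to attack point-cloud classifiers [3].

In this paper we ask how many arbitrary points can be added before the convergence studied in [1] fails. We keep the equal edge weights and the unnormalized Laplacian of [1], with connection radius $\sqrt\epsilon\to0$ and degree at least a large constant times $\log n$. For smooth, closed, connected manifolds of dimension $d\in\{2,3,4\}$, and frequency responses that are continuous with a limit at infinity, the threshold is
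$$m_*=n\,\epsilon^{(d-1)/4}$$
(Theorem 2). On a surface at logarithmic degree, this is of order $n^{3/4}(\log n)^{1/4}$.

Our main result describes the threshold itself. For the filter $(1+\lambda)^{-1}$ and $\beta m_*$ inserted points, we find the limit of the worst-case error for every $\beta>0$, including the constant (Theorem 1). Asymptotically worst insertions arrange tight clusters along a branching network, at spacing just below the connection radius. The network solves a transport problem in which carrying a current $I$ over a length $\ell$ costs $|I|^{2/3}\ell$. The main difficulty is to prove that no other arrangement, at any scale, does more damage.

Spectral convergence for uncontaminated samples is studied in [4]–[6]. The stability results of [7], [8] allow short displacements of mass and controlled relative changes of density. They do not cover insertions, which can raise the local density by an unbounded factor. The closest work we know is [9], on graph Laplacians over a prescribed union of manifolds of different dimensions. Here the additional set is arbitrary, and its geometry is an outcome of the optimization. Highly conducting fibers are known to alter homogenized limits [10]. Branched transport goes back to Gilbert [11] and Xia [12]. Its link to resistor networks with concave material cost appears in [13], and a phase-field approximation appears in [14]. We know of no earlier derivation of it from geometric graphs.

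Section II fixes notation and Section III defines the graphs. Section IV states the results and Section V concludes. The proofs are in the Appendix and do not use the error bounds of [1].

## II. PRELIMINARIES

### A. Graph Filters and Graph Neural Networks

Let $\mathbf L$ be a graph Laplacian. A frequency response $\hat h$ defines the filter $\mathbf h(\mathbf L)=\hat h(\mathbf L)$. A GNN $\boldsymbol\Phi(\mathbf H,\mathbf L,\mathbf x)$ is a finite cascade of layers
$$\mathbf x_l^p=\sigma\Big(\sum_q\mathbf h_l^{pq}(\mathbf L)\,\mathbf x_{l-1}^q\Big),\tag{1}$$
with one input feature, one output feature and a finite set of filters $\mathbf H$.

### B. Manifold Filters and Manifold Neural Networks

Let $\mathcal M\subset\mathbb R^N$ be a smooth, compact, connected $d$-dimensional manifold without boundary, with uniform probability measure $\mu$. Its Laplace–Beltrami operator $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_i$. Replacing $\mathbf L$ by $\mathcal L$ in (1) gives the MNN $\boldsymbol\Phi(\mathbf H,\mathcal L,f)$.

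We write $\|u\|_{H^1}^2=\int(u^2+|\nabla u|^2)\,d\mu$ and denote the dual space by $H^{-1}$. The filter $R=(I+\mathcal L)^{-1}$ has impulse response $e^{-t}$ and is an isometry from $H^{-1}$ onto $H^1$.

### C. Branched Transport

**Definition 1** (Transport cost) *A network is a countable family of segments $[a_j,b_j]\subset\mathbb R^N$, with lengths $\ell_j$ and currents $I_j\in\mathbb R$, such that $\sum_j|I_j|\ell_j<\infty$. It carries $\rho\in H^{-1}$ if*
$$\rho(\varphi|_{\mathcal M})=\sum_jI_j\big(\varphi(a_j)-\varphi(b_j)\big)\tag{2}$$
*for every Lipschitz $\varphi:\mathbb R^N\to\mathbb R$. Its cost is $\sum_j|I_j|^{2/3}\ell_j$. We let $\mathbf W(\rho)\in[0,\infty]$ be the infimum of the costs of networks carrying $\rho$.*

It suffices to check (2) on $C_c^\infty(\mathbb R^N)$. Indeed, cutting off and mollifying keeps Lipschitz constants bounded, so dominated convergence applies on the right and weak $H^1$ convergence on the left. Note that $\mathbf W(t\rho)^3=t^2\mathbf W(\rho)^3$.

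## III. SPARSE GRAPH CONSTRUCTION WITH INSERTED POINTS

Let $X$ consist of $n$ independent samples from $\mu$. Let $Y$ be a finite family of points of $\mathbb R^N$, which may depend on $X$. Repetitions are allowed, although our constructions can be perturbed to avoid them. Nodes of $X\cup Y$ at positions $x_i,x_j$ are joined with weight
$$w_{ij}=\frac{\kappa}{n\epsilon^{d/2+1}}\mathbf 1\{\|x_i-x_j\|^2\le\epsilon\},\qquad\kappa=\frac{2(d+2)\mathrm{Vol}(\mathcal M)}{\alpha_d},\tag{3}$$
where $\alpha_d$ is the volume of the unit ball of $\mathbb R^d$. This is the weight of [1], multiplied by the constant that makes the limit operator equal to $\mathcal L$. Let $\mathbf L^Y$ be the unnormalized Laplacian.

**Assumption 1** *We have $d\in\{2,3,4\}$, $\epsilon=\epsilon(n)\to0$ and $n\epsilon^{d/2}\ge A\log n$, where $A$ is a sufficiently large constant depending only on $\mathcal M$.*

Put $r=\sqrt\epsilon$, $k=nr^d$, $m_*=nr^{(d-1)/2}$ and $g=\kappa/(n^2r^{d+2})$. Then
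$$gk^2=\kappa r^{d-2},\qquad gnkr^2=\kappa,\qquad gm_*^2r^3=\kappa.\tag{4}$$
Graph signals have inner product $\langle\mathbf u,\mathbf v\rangle=n^{-1}\sum_iu_iv_i$, norm $\|\cdot\|$, and energy
$$E(\mathbf v)=\langle\mathbf v,\mathbf L^Y\mathbf v\rangle=g\sum_{\text{edges }\{i,j\}}(v_i-v_j)^2.$$
We split $E=E_{XX}+E_{XY}+E_{YY}$ according to the endpoints of the edges, and set $\|\mathbf v\|_X^2=\|\mathbf v|_X\|^2+E_{XX}(\mathbf v)$. The sampled signal $\mathbf P_nf$ equals $f$ on $X$ and zero on $Y$.

Let $\mathbf R^Y$ be the $X\times X$ block of $(\mathbf I+\mathbf L^Y)^{-1}$, and let $\mathbf R=\mathbf R^\emptyset$. For $\mathbf f$ supported on $X$,
$$\langle\mathbf f,\mathbf R^Y\mathbf f\rangle=\max_{\mathbf v}\big\{2\langle\mathbf f,\mathbf v\rangle-\|\mathbf v\|^2-E(\mathbf v)\big\}.\tag{5}$$
We call this quantity the *readout*. Adding nodes or edges cannot increase it, so $0\preceq\mathbf R^Y\preceq\mathbf R\preceq\mathbf I$.

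The next proposition collects what we need about the uncontaminated graph. Here $o_P(1)$ denotes a quantity that tends to zero in probability.

**Proposition 1** *Under Assumption 1, the following hold with probability tending to one.*

*(i) Every ball of radius $t\ge r$ in $\mathbb R^N$ contains at most $Cnt^d$ points of $X$.*

*(ii) There is a linear interpolation $\mathbf v\mapsto\tilde v$ of signals on $X$ with $\|\tilde v\|_{H^1}\le C\|\mathbf v\|_X$. For fixed bounded $f$ and smooth $\phi$, uniformly in $\mathbf v$,*
$$\Big|\langle\mathbf P_nf,\mathbf v\rangle-\int f\tilde v\,d\mu\Big|+\Big|E_{XX}(\mathbf P_n\phi,\mathbf v)-\int\tilde v\,\mathcal L\phi\,d\mu\Big|\le o_P(1)\|\mathbf v\|_X.\tag{6}$$

*Consequently $\|\mathbf P_n\phi\|_X\to\|\phi\|_{H^1}$ and $\|\mathbf R\mathbf P_n\phi-\mathbf P_nR\phi\|\to0$ in probability.*

**Proof.** See Appendix A. ∎

In particular, the uncontaminated readout of $f$ converges to $\|f\|_{H^{-1}}^2$.

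## IV. CONVERGENCE OF GNNS UNDER INSERTION

### A. The Exact Limit for a Graph Filter

The exponent $2/3$ has a simple origin. Place clusters of $bm_*r$ points at spacing $r$ along a segment of length $\ell$. This uses about $b\ell m_*$ points. Consecutive clusters are completely joined, so by (4) the chain has resistance about $\ell/(\kappa b^2)$. For prescribed currents in several chains, Hölder's inequality gives
$$\min\Big\{\sum_j\frac{I_j^2\ell_j}{\kappa b_j^2}:\sum_jb_j\ell_j=\beta\Big\}=\frac1{\kappa\beta^2}\Big(\sum_j|I_j|^{2/3}\ell_j\Big)^3.$$
This motivates the definition
$$V(\beta,f)=\inf_{\rho\in H^{-1}}\Big\{\|f-\rho\|_{H^{-1}}^2+\frac{\mathbf W(\rho)^3}{\kappa\beta^2}\Big\}.\tag{7}$$
Here $\rho$ is the part of the input that flows through the inserted points.

**Theorem 1** (Worst-case filter error) *Suppose that Assumption 1 holds and $m/m_*\to\beta\in(0,\infty)$. The following limits hold in probability.*

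*(a) For every bounded measurable $f$,*
$$\min_{|Y|\le m}\langle\mathbf P_nf,\mathbf R^Y\mathbf P_nf\rangle\longrightarrow V(\beta,f).$$

*(b) In operator norm,*
$$\max_{|Y|\le m}\|\mathbf R-\mathbf R^Y\|_{\rm op}\longrightarrow\sup_{\rho\ne0}\frac{\|R\rho\|_{L^2}^2}{\|\rho\|_{H^{-1}}^2+\mathbf W(\rho)^3/(\kappa\beta^2)}.$$

**Proof.** See Appendices B–E. ∎

The limits do not depend on how fast the degree grows. The value in (a) is approached by deterministic sets $Y$, so an adversary gains nothing asymptotically by seeing the sample.

**Proposition 2** *Let $d\in\{2,3,4\}$ and let $f$ be smooth and nonconstant. There are $c,C>0$, depending on $\mathcal M$ and $f$, such that*
$$c\,\beta^{2d/(d+1)}\le\|f\|_{H^{-1}}^2-V(\beta,f)\le C\beta^{2d/(d+1)}\qquad(0<\beta\le1).\tag{8}$$
*If $\int f\,d\mu=0$, then $V(\beta,f)\to0$ as $\beta\to\infty$.*

**Proof.** See Appendix F. ∎

Thus every positive $\beta$ changes the limit. On a surface, the loss in the readout initially grows as $\beta^{4/3}$.

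### B. The Threshold for GNNs

**Assumption 2** *The network does not depend on $n$. Its frequency responses are continuous on $[0,\infty)$ and have finite limits $\hat h(\infty)$. The nonlinearity is 1-Lipschitz, with $\sigma(0)=0$.*

Every filter with an integrable impulse response satisfies this condition. Let $\Pi f=\int f\,d\mu$. Define $\boldsymbol\Phi_\infty(\mathbf H,f)$ by replacing each filter with $\hat h(0)\Pi+\hat h(\infty)(I-\Pi)$. This network uses only pointwise operations and global averages, as a GNN on a complete graph does.

**Theorem 2** (Sharp threshold) *Suppose that Assumptions 1 and 2 hold, and let $f\in L^2(\mathcal M)$.*

*(a) If $m=o(m_*)$, then in probability*
$$\max_{|Y|\le m}\|\boldsymbol\Phi(\mathbf H,\mathbf L^Y,\mathbf P_nf)-\mathbf P_n\boldsymbol\Phi(\mathbf H,\mathcal L,f)\|\to0.$$

*(b) If $m/m_*\not\to0$, this conclusion fails for the linear filter $(1+\lambda)^{-1}$ and every smooth nonconstant input.*

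*(c) For every $\delta>0$ there are $\beta<\infty$ and deterministic sets $Y_n$, with $|Y_n|\le\beta m_*$, such that with probability tending to one*
$$\|\boldsymbol\Phi(\mathbf H,\mathbf L^{Y_n},\mathbf P_nf)-\mathbf P_n\boldsymbol\Phi_\infty(\mathbf H,f)\|\le\delta.$$

**Proof.** See Appendix G. ∎

Part (a) extends the qualitative convergence of [1] to contaminated samples, and part (b) shows that this extension is the largest possible. By part (c), nonlinearities do not raise the order of the threshold for any network whose MNN output differs from $\boldsymbol\Phi_\infty(\mathbf H,f)$.

Giving the inserted nodes uniformly bounded inputs instead of zero changes the output by $O(\sqrt{m/n})$. The failure is therefore caused by the edges that these nodes create.

## V. CONCLUSION

Under Assumptions 1 and 2, convergence of GNNs to MNNs tolerates exactly $o(n\epsilon^{(d-1)/4})$ inserted points. At the critical scale, the worst-case error of the filter $(1+\lambda)^{-1}$ is given by branched transport.

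Some restriction on the dimension is necessary. Taking $\mathbf v=\mathbf P_nRf$ in (5), for smooth $f$, shows that the readout drops by at most $Cm/(n\epsilon)+o_P(1)$. For $d\ge6$, this tends to zero when $m=O(m_*)$. We do not treat $d\ge5$ further.

## APPENDIX

Balls $B(x,t)$ are closed Euclidean balls, and $\mathcal H^j$ is Hausdorff measure. Constants $C,c>0$ do not depend on $n$.

### A. Proof of Proposition 1

Partition $\mathcal M$ into the Voronoi cells $S$ of a maximal $(r/10)$-separated set. Each cell has diameter at most $r/5$ and measure of order $r^d$. For $A$ large, Chernoff's bound shows that, with probability tending to one, every cell contains between $n\mu(S)/2$ and $2n\mu(S)$ samples. We work on this event, which implies (i).

Write $v_U$ for the mean of $\mathbf v$ over a node set $U$, and $v_S$ for its mean over $X\cap S$. If disjoint sets $U,U'$ are completely joined, Jensen's inequality gives
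$$g\sum_{i\in U,\,j\in U'}(v_i-v_j)^2\ge g|U||U'|(v_U-v_{U'})^2.\tag{9}$$
Set $\bar v=\sum_Sv_S\mathbf 1_S$ and $\tilde v=\sum_Sv_S\chi_S$. Here $(\chi_S)$ is a partition of unity, with $\chi_S$ being $(C/r)$-Lipschitz and supported within $r/5$ of the center of $S$.

Each cell is a clique, and cells with centers within $r/2$ are completely joined. Write $S\sim S'$ if the centers are within $3r$. Such cells are linked by a bounded chain of completely joined cells. Hence (4) and (9) give
$$r^{d-2}\sum_{S\sim S'}(v_S-v_{S'})^2+\|\nabla\tilde v\|_{L^2}^2+\frac{\|\tilde v-\bar v\|_{L^2}^2+\|\mathbf v-\mathbf P_n\bar v\|^2}{r^2}\le CE_{XX}(\mathbf v).\tag{10}$$
Also $\|\bar v\|_{L^2}\le C\|\mathbf v\|$, so $\|\tilde v\|_{H^1}\le C\|\mathbf v\|_X$.

For the first term of (6), replace $\mathbf v$ by $\mathbf P_n\bar v$ and $\tilde v$ by $\bar v$, using (10). What remains is $\sum_Sv_S(Z_S-\mathbb EZ_S)$, where $Z_S=n^{-1}\sum_{x_i\in S}f(x_i)$. Since $\sum_S\operatorname{Var}Z_S\le C/n$ and $\sum_Sv_S^2\le Cr^{-d}\|\mathbf v\|^2$, this is $O_P(k^{-1/2})\|\mathbf v\|$.

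For the second term, Taylor expansion in normal coordinates gives the uniform limit
$$\mathcal L_r\phi(x):=\kappa r^{-d-2}\int_{B(x,r)}(\phi(x)-\phi(y))\,d\mu(y)\to\mathcal L\phi(x).$$
Conditioning on one sample gives $\mathbb E\|\mathbf L^\emptyset\mathbf P_n\phi\|^2\le C+C/(kr^2)$. By (10), replacing $\mathbf v$ by $\mathbf P_n\bar v$ therefore costs $O_P(r+k^{-1/2})\|\mathbf v\|_X$. Next,
$$E_{XX}(\mathbf P_n\phi,\mathbf P_n\bar v)=\sum_{\{S,S'\}:\,S\sim S'}(v_S-v_{S'})Z_{SS'},$$
where $Z_{SS'}$ sums $g(\phi(x_i)-\phi(x_j))$ over the edges from $S$ to $S'$. Only terms sharing an index are correlated, so $\operatorname{Var}Z_{SS'}\le Cg^2r^2k^3$. These variances sum to at most $Cr^{d-2}/k$. By (10), replacing each $Z_{SS'}$ by its mean costs $O_P(k^{-1/2})\|\mathbf v\|_X$. The result is $(1-1/n)\int\bar v\,\mathcal L_r\phi\,d\mu$, which proves (6).

The first consequence follows by taking $\mathbf v=\mathbf P_n\phi$, for which $\|\mathbf v\|_X\le C$ and $\tilde v\to\phi$ uniformly. For the second, take $\mathbf v=\mathbf R\mathbf P_n\phi-\mathbf P_nR\phi$. By (6),
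$$\|\mathbf v\|_X^2=\langle\mathbf P_n\mathcal LR\phi,\mathbf v\rangle-E_{XX}(\mathbf P_nR\phi,\mathbf v)\le o_P(1)\|\mathbf v\|_X.\qquad∎$$

### B. Flattening a Function on Dense Clusters

Suppose $|Y|\le2\beta m_*$. Call $y\in Y$ *$t$-heavy* if $B(y,r)$ contains more than $tm_*r$ inserted nodes. We use three counting facts.

- **(H1)** A maximal $r$-separated subset $Z$ of a set of $t$-heavy nodes satisfies $r|Z|\le C\beta/t$, because the balls $B(z,r)$ have bounded overlap. Every edge at a node of the set lies in some $B(z,2r)$.
- **(H2)** At most $2\beta tm_*^2r$ edges within $Y$ have an endpoint that is not $t$-heavy. By (4), increments of size at most $\zeta r$ on these edges have total energy at most $2\kappa\beta t\zeta^2$.
- **(H3)** For uniformly bounded and uniformly Lipschitz functions, $E_{XY}$ and the contribution of $Y$ to $\|\mathbf v\|^2$ are $O(|Y|/n)=o(1)$. This follows from Proposition 1(i) and (4).

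The next lemma uses a shortest-path construction familiar from analysis on metric spaces [15], [16].

**Lemma 1** *Let $\varphi:\mathbb R^N\to\mathbb R$ be $K$-Lipschitz, let $Z$ be finite, and let $\zeta>0$. There is a function $v\le\varphi$, constant on each $B(z,2r)$ with $z\in Z$, such that*
$$|v(x)-v(y)|\le|\varphi(x)-\varphi(y)|+\zeta\|x-y\|.\tag{11}$$
*If $\varphi(x)-v(x)>t\ge0$, there is an integer $p>t/(4Kr)$ and a path ending at $x$ that meets $p$ of these balls and has length at most $4(1+K/\zeta)rp$.*

**Proof.** A step within one ball is free. Any other step from $x$ to $y$ costs the right side of (11). Let $v(x)$ be the infimum of $\varphi(x_0)$ plus the total cost, over finite chains from any $x_0$ to $x$.

By shortcutting, we may assume that each ball is used for at most one free step. A chain with $p$ free steps and paid length $\ell$ then has value at least $\varphi(x)-4Krp+\zeta\ell$. This shows that $v$ is finite and proves the last assertion. The other assertions follow by using the trivial chain or appending one step. ∎

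### C. Proof of Theorem 1(a): No Insertion Does Better

By homogeneity, assume $|f|\le1$. From any subsequence we can extract one along which, almost surely, Proposition 1(i) eventually holds and
$$\langle\mathbf P_nf,\mathbf P_n\varphi\rangle\to\int f\varphi\,d\mu,\qquad\|\mathbf P_n\varphi\|_X\to\|\varphi\|_{H^1}$$
for all smooth $\varphi$. A countable $C^1$-dense family of functions suffices, by (i). Fix such a realization and minimizers $Y_n$. Pass to a subsequence along which their readouts converge to the lower limit $V'$. We must prove $V'\ge V(\beta,f)$.

Projecting $Y_n$ onto the convex hull of $\mathcal M$ only adds edges. We may therefore assume that $Y_n$ lies in this hull and that
$$\mathfrak m_n=m_*^{-1}\sum_{y\in Y_n}\delta_y$$
converges weakly to a measure $\mathfrak m$ of mass at most $\beta$.

Among countable unions of compact Lipschitz curves, choose $\Gamma$ with $\mathfrak m(\Gamma)$ maximal. Then $\mathfrak m(\gamma\setminus\Gamma)=0$ for every such curve $\gamma$. Decompose
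$$\mathfrak m|_\Gamma=\mathfrak m_1+\mathfrak m_0,\qquad\mathfrak m_1=b\,\mathcal H^1|_\Gamma,$$
where $\mathfrak m_0$ is concentrated on an $\mathcal H^1$-null set.

Fix $\Lambda>0$ and $\varphi\in C_c^\infty(\mathbb R^N)$. Put $b_\Lambda=\min(b,\Lambda)$, and let $\xi$ be the derivative of $\varphi$ along a measurable unit tangent of $\Gamma$. We claim that
$$V'+\frac{2\beta}{\kappa\Lambda^3}\ge2\int f\varphi\,d\mu-\|\varphi\|_{H^1}^2-\kappa\int_\Gamma b_\Lambda^2\xi^2\,d\mathcal H^1.\tag{12}$$
Fix $\tau\in(0,1)$ and then a small $\eta>0$. In Steps 1–4, constants may depend on $\varphi,\Lambda,\tau,\beta$, but not on $\eta$, and $n$ is large in terms of all these parameters.

**Step 1: covering by tubes.** We use three standard facts [17, Theorems 2.19, 2.22, 2.83].

- At $\mathfrak m_1$-almost every $x$, the measures $s^{-1}\mathfrak m_1(x+s\,\cdot)$ converge, as $s\to0$, to $b(x)$ times length on the tangent line.
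- Almost every such $x$ is a Lebesgue point of a given $\mathfrak m_1$-integrable function. The singular measure $\mathfrak m-\mathfrak m_1$ has density zero there relative to $\mathfrak m_1$.
- A family containing arbitrarily small balls around almost every point has a disjoint subfamily covering $\mathfrak m_1$-almost everything.

For $B=B(x,s)$, let $T\subset B$ be the open cylinder centered at $x$ along the tangent, with radius $\eta^2s$ and length $\ell=2(1-2\eta^2)s$. For $\mathfrak m_1$-almost every $x$ and all small $s$,
$$\begin{gathered}s\le\eta^2\min(1,b(x)),\qquad\mathfrak m_1(B\setminus T)\le3\eta^2\mathfrak m_1(B),\\ sb(x)\le\mathfrak m_1(B)\le\mathfrak m(B)<(1+\tau)b(x)\ell,\\ 2s\,b_\Lambda(x)^2\xi(x)^2\le\int_{B\cap\Gamma}b_\Lambda^2\xi^2\,d\mathcal H^1+\eta\,\mathfrak m_1(B).\end{gathered}\tag{13}$$
Choose finitely many disjoint such balls $B_a$ covering all but $\eta^2$ of the mass of $\mathfrak m_1$. Denote their data by $x_a,s_a,T_a,\ell_a,b_a,\xi_a$. Since $d\ge2$,
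$$\sum_as_a^d\le\eta^2\beta,\qquad\sum_{b_a>\Lambda}s_a\le\beta/\Lambda.\tag{14}$$
Also choose finitely many open balls $D_i$, of total diameter at most $\eta$, covering all but $\eta^2$ of the mass of $\mathfrak m_0$. The open set $O=\bigcup_aT_a\cup\bigcup_iD_i$ satisfies
$$\mathfrak m(\gamma\setminus O)\le C\eta^2\quad\text{for every compact Lipschitz curve }\gamma.\tag{15}$$

**Step 2: the sharp bound in a tube.** This step is a continuous form of the Nash-Williams cutset bound [18]. Let $t\in(-\ell_a/2,\ell_a/2)$ be the axial coordinate in $T_a$, and set
$$p(t)=\frac{\#\{y\in Y_n\cap T_a:|t(y)-t|\le r\}}{2m_*r},\qquad q(t)=p(t)+\tau b_a.$$
By (13) and weak convergence, $\int q\le(1+2\tau)b_a\ell_a$. Define $\Theta$ by $\Theta(\pm\ell_a/2)=\pm\xi_a\ell_a/2$, with $\Theta'$ proportional to $1/q$. Since $\int q^{-1}\ge\ell_a^2/\int q$,
$$|\Theta'|\le(1+2\tau)|\xi_a|b_a/q\le3|\xi_a|/\tau.$$
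Put $\varphi_n=\varphi(x_a)+\Theta(t)$ on $T_a$. The squared increment along an edge is at most $r\int\Theta'^2$, integrated over the levels that the edge crosses. At most $(m_*rp(t))^2$ edges within $Y_n\cap T_a$ cross level $t$, by the arithmetic–geometric mean inequality. Their total energy is therefore at most
$$gm_*^2r^3\int\Theta'^2p^2\le\kappa(1+2\tau)^2b_a^2\xi_a^2\ell_a.\tag{16}$$

On $T_a$ we have
$$|\varphi_n-\varphi|\le C(\ell_a/2-|t|+\eta^2s_a)\le C\operatorname{dist}(\cdot,\partial B_a).$$
Set $\varphi_n=\varphi$ outside the interiors of the balls $B_a$. The function defined so far is $C$-Lipschitz, so it has a $C$-Lipschitz extension to $\mathbb R^N$. This extension satisfies $\|\varphi_n-\varphi\|_\infty\le C\eta^2$. By (14) and Proposition 1(i),
$$E_{XX}(\varphi_n)\le E_{XX}(\varphi)+C\eta^2.$$

**Step 3: mass outside the tubes.** Call $y\in Y_n$ *residual* if $B(y,r)$ is contained in none of the sets $T_a,D_i$. Apply (H1) to the residual $\eta$-heavy nodes. Then apply Lemma 1 to $\varphi_n$ with $\zeta=\eta$, obtaining $v_n$. We show that
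$$\limsup_n\|v_n-\varphi_n\|_\infty\le C\eta.\tag{17}$$

Suppose that the norm exceeds $t>0$ along a subsequence. Lemma 1 gives paths meeting at least $ct/r$ of the balls $B(z,2r)$. By (H1), these paths have lengths bounded independently of $n$, and they stay in a bounded set. A subsequence converges uniformly to a Lipschitz curve $\gamma$.

The corresponding balls $B(z,r)$ have bounded overlap, so their union has $\mathfrak m_n$-mass at least $c\eta t$. Their accumulation points lie on $\gamma$. They also lie outside $O$, because the centers are residual. Weak convergence gives $\mathfrak m(\gamma\setminus O)\ge c\eta t$, and (15) proves (17).

**Step 4: the remaining concentrations.** Apply (H1) to all $\eta^{-1}$-heavy nodes. Let $U\subset\mathbb R$ be the union of the images under $v_n$ of the resulting balls $B(z,2r)$, of the balls $D_i$, and of the tubes with $b_a>\Lambda$. By (11) and (14), its Lebesgue measure satisfies
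$$|U|\le\sum_{b_a>\Lambda}2s_a|\xi_a|+C\eta.$$
Define $\theta(t)=\int_0^t\mathbf 1_{\mathbb R\setminus U}$ and test (5) with $\mathbf v=\theta\circ v_n$. The map $\theta$ increases neither absolute values nor increments, and it moves values by at most $|U|$. Thus (11), (17) and (H3) give
$$2\langle\mathbf P_nf,\mathbf v\rangle-\|\mathbf v\|^2-E_{XX}(\mathbf v)-E_{XY}(\mathbf v)\ge2\int f\varphi\,d\mu-\|\varphi\|_{H^1}^2-2|U|-C\eta.\tag{18}$$

Now consider the edges within $Y_n$. Those at a residual $\eta$-heavy node have zero increment. Those at other residual nodes have total energy at most $C\eta$, by (H2).

Every remaining edge lies in one $T_a$ or one $D_i$. Its increment vanishes unless it lies in a tube with $b_a\le\Lambda$ and has no $\eta^{-1}$-heavy endpoint. In that case, the increment exceeds that of $\varphi_n$ in absolute value by at most $\eta r$. These excesses have total energy at most $C\eta$, again by (H2). Hence (16) and the triangle inequality give
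$$E_{YY}(\mathbf v)\le\kappa(1+2\tau)^2\sum_{b_a\le\Lambda}2s_ab_a^2\xi_a^2+C\sqrt\eta.$$
Finally, $2|\xi_a|\le\kappa\Lambda^2\xi_a^2+(\kappa\Lambda^2)^{-1}$ and (14) give
$$2|U|\le\kappa\sum_{b_a>\Lambda}2s_a\Lambda^2\xi_a^2+\frac{2\beta}{\kappa\Lambda^3}+C\eta.$$
Combine these two bounds with (18) and the last line of (13). Letting $n\to\infty$, then $\eta\to0$, then $\tau\to0$ proves (12).

**Step 5: recovering a network.** Inequality (12) holds for all multiples of every $\varphi$. The Hahn–Banach and Riesz theorems therefore give $u\in H^1$ and $\psi\in L^2(\Gamma,\mathcal H^1)$ such that
$$\|u\|_{H^1}^2+\|\psi\|_{L^2}^2\le V'+\frac{2\beta}{\kappa\Lambda^3},$$
and, with $I=\sqrt\kappa\,b_\Lambda\psi$,
$$\int f\varphi\,d\mu=\langle u,\varphi\rangle_{H^1}+\int_\Gamma I\xi\,d\mathcal H^1\quad\text{for all }\varphi\in C_c^\infty(\mathbb R^N).$$
The function $I$ is integrable because $\int b_\Lambda^2\le\Lambda\beta$. Hölder's inequality gives $(\int|I|^{2/3})^3\le\kappa\beta^2\|\psi\|_{L^2}^2$.

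Set $\rho=f-(1+\mathcal L)u$. Up to a null set, $\Gamma$ is a disjoint union of Borel subsets of countably many compact $C^1$ arcs. On each arc, extend the corresponding part of $I$ by zero and expand it as an $L^1$-convergent series of step functions. Choose the first term as close to that part as desired, and the later terms summably small in both $\int|\cdot|$ and $\int|\cdot|^{2/3}$.

Integrating $\xi$ over one step produces one term of (2), whose segment is no longer than the step. Taking errors summable over the arcs gives $\mathbf W(\rho)\le\int|I|^{2/3}$. Since $\|f-\rho\|_{H^{-1}}=\|u\|_{H^1}$, we obtain
$$V(\beta,f)\le V'+\frac{2\beta}{\kappa\Lambda^3}.$$
Let $\Lambda\to\infty$. ∎

### D. Proof of Theorem 1(a): The Bound Is Attained

**Step 1: contact trees.** Let $\omega=2^{d-2}+1$. For $d=2,3,4$,
$$2^{d-2}<\omega<2^{(d+1)/2}<8.\tag{19}$$
Given $p\in\mathcal M$ and small $s$, map a cube of side $s$ centered at the origin into $\mathcal M$ by the exponential map at $p$. Subdivide dyadically, keeping $\omega$ children of every kept cube. Join the image of each kept center to that of its parent, with current $\omega^{-j}$ at level $j$. This tree has cost at most
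$$Cs\sum_j(\omega/8)^{j/3}\le Cs.$$

Let $\nu^j_{p,s}(w)$ be the mean of $w$, in these coordinates, over the kept cubes of level $j$. The Poincaré inequality on each parent cube gives
$$|\nu^{j+1}_{p,s}(w)-\nu^j_{p,s}(w)|^2\le Cs^{2-d}(2^{d-2}/\omega)^j\|\nabla w\|_{L^2(B(p,Cs))}^2.$$
By (19), $\nu^j_{p,s}$ converges in $H^{-1}$ to a limit $\nu^\infty_{p,s}$. For Lipschitz $w$, the sum (2) over the tree equals $\nu^\infty_{p,s}(w)-w(p)$.

Let $\mathsf a(w)$ be the mean of $w$ over any subset of $\mathcal M$ that lies within distance $O(s)$ of $p$ and has measure of order $s^d$. One more application of the Poincaré inequality gives
$$|\nu^j_{p,s}(w)-\mathsf a(w)|\le Cs^{1-d/2}\|\nabla w\|_{L^2(B(p,Cs))},\qquad0\le j\le\infty.\tag{20}$$

**Step 2: reduction to a finite network.** Fix $\rho$ with $\mathbf W(\rho)<\infty$ and fix $\zeta>0$. Take a network carrying $\rho$ with cost at most $\mathbf W(\rho)+\zeta$. After projection, we may assume that it lies in the convex hull of $\mathcal M$. We round it to a randomly shifted grid, following the idea of the Federer–Fleming deformation theorem [19].

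By Sard's theorem, we may rotate coordinates so that each coordinate is a Morse function on $\mathcal M$. Its level sets then have $\mathcal H^{d-1}$-measure at most $Cs^{d-1}$ in any ball of radius $s$. This follows from the implicit function theorem and the Morse lemma.

Let $Q_z=z+[-s/2,s/2)^N$, with $z$ in a uniformly shifted copy of $s\mathbb Z^N$. Let $\pi$ map each cube to its center, and set
$$q(z)=\sum_jI_j\big(\mathbf 1_{Q_z}(a_j)-\mathbf 1_{Q_z}(b_j)\big).$$
As a function of $z\in\mathbb R^N$, this series converges in $L^1$. By (2), it is the convolution of $\rho$, viewed as a distribution on $\mathbb R^N$, with the indicator of a cube. In particular, almost surely $q(z)=0$ unless $\overline Q_z$ meets $\mathcal M$. For the cubes that do, let $\mathsf a_z(w)$ be the $\mu$-mean of $w$ over $B(z,\sqrt Ns)$.

We have $\mathbb E\|\pi a_j-\pi b_j\|\le\sqrt N\ell_j$ and $s\,\mathbb P(\pi a_j\ne\pi b_j)\le\min(s,\sqrt N\ell_j)$. Subadditivity of $|\cdot|^{2/3}$ and dominated convergence give, as $s\to0$,
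$$\mathbb E\Big[\sum_j|I_j|^{2/3}\big|\|\pi a_j-\pi b_j\|-\ell_j\big|+s\sum_z|q(z)|^{2/3}\Big]\to0.\tag{21}$$
We also claim that
$$\mathbb E\Big[s^{2-d}\sum_zq(z)^2+\Big\|\sum_zq(z)\mathsf a_z-\rho\Big\|_{H^{-1}}^2\Big]\to0.\tag{22}$$

To prove this, first replace $\rho$ by a smooth function of mean zero, with $q(z)=\int_{Q_z}\rho\,d\mu$. The Cauchy–Schwarz and Poincaré inequalities bound the bracket by $Cs^2\|\rho\|_{L^2}^2$.

For a second bound, write $\rho=\mathcal L\psi$, so that $\|\nabla\psi\|_{L^2}\le C\|\rho\|_{H^{-1}}$. By the divergence theorem, $q(z)$ is a signed sum of the fluxes $J_F$ of $\nabla\psi$ through the faces $F$ of $Q_z$. The level-set bound and the coarea formula give
$$\mathbb E\sum_FJ_F^2\le Cs^{d-1}\,\mathbb E\sum_F\int_{F\cap\mathcal M}|\nabla\psi|^2\,d\mathcal H^{d-1}\le Cs^{d-2}\|\rho\|_{H^{-1}}^2.$$
Let $z,z'$ be the centers on the two sides of a face $F$ that meets $\mathcal M$. Summation by parts and the Poincaré inequality give
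$$\sum_zq(z)\mathsf a_z(w)=\sum_FJ_F\big(\mathsf a_z(w)-\mathsf a_{z'}(w)\big),$$
$$\sum_F\big(\mathsf a_z(w)-\mathsf a_{z'}(w)\big)^2\le Cs^{2-d}\|\nabla w\|_{L^2}^2.$$
The expectation in (22) is thus at most $C\|\rho\|_{H^{-1}}^2$, uniformly in $s$.

Our original $\rho$ has mean zero by (2), so it is an $H^{-1}$ limit of smooth functions of mean zero. Their convolutions are Cauchy in $L^2(\mathbb R^N)$ and converge to $q$ as distributions. The two bounds therefore prove (22).

Fix $s$ and a shift for which the bracket in (21) is at most $\zeta$ and the bracket in (22) is at most $\zeta^2$. Replace each segment by $[\pi a_j,\pi b_j]$, discard the degenerate ones, and merge those with the same endpoints. This gives a finite network with net current $q(z)$ at $z$.

Whenever $q(z)\ne0$, join $z$ to a point $p_z\in\overline Q_z\cap\mathcal M$ with current $q(z)$. Attach the contact tree at $p_z$, with its currents multiplied by $q(z)$. Stop at the first level $J$ with $2\sqrt d\,s2^{-J}\le r/2$. We regard the result as an abstract graph, whose vertices may coincide in space. For any function $\varphi$ on its vertices,
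$$\sum_eI_e\big(\varphi(a_e)-\varphi(b_e)\big)=\sum_zq(z)\,\omega^{-J}\sum_{\text{leaves }x\text{ of }z}\varphi(x).\tag{23}$$
By (19), $r\sum_e|I_e|^{2/3}=O(r\omega^{J/3})\to0$. Hence, for large $n$,
$$\sum_e|I_e|^{2/3}(\ell_e+2r)\le W:=\mathbf W(\rho)+C\zeta,\tag{24}$$
where $C$ depends only on $\mathcal M$.

**Step 3: placing the points.** Fix $0<\beta'<\beta$. Divide each segment $e$ into $n_e=\lfloor\ell_e/r\rfloor+1$ equal parts. At each division point, including the endpoints, insert a cluster of
$$\big\lceil\beta'm_*r|I_e|^{2/3}/W+k\big\rceil$$
nodes. Treat the clusters at a common vertex as one cluster. By (24) and (19), the total number of nodes is at most
$$\beta'm_*+O(kJ\omega^J)=(\beta'+o(1))m_*\le m.$$

Let $\mathbf v$ be any graph signal with $\|\mathbf v\|^2+E(\mathbf v)=1$. Write $v_x$ for its mean on the cluster at a vertex $x$. Distinct segments use disjoint sets of graph edges. Applying (9) along each segment, followed by Cauchy–Schwarz, (4) and (24), gives
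$$\Big|\sum_eI_e(v_{a_e}-v_{b_e})\Big|^2\le E_{YY}(\mathbf v)\frac{W^2}{\kappa\beta'^2}\sum_e|I_e|^{2/3}n_er\le E_{YY}(\mathbf v)\frac{W^3}{\kappa\beta'^2}.\tag{25}$$

Each leaf cluster has at least $k$ nodes and is completely joined to the samples in the cell $S$ containing it. The mean of $\tilde v$ over the leaf cube is a convex combination of values $v_{S'}$ with $S'\sim S$. Each cell contains boundedly many leaves of one tree. Thus (9), (10) and (19) imply
$$\Big|\nu^J_{p_z,s}(\tilde v)-\omega^{-J}\sum_{\text{leaves }x\text{ of }z}v_x\Big|^2\le Cr^{2-d}\omega^{-J}\to0.$$
By (20), bounded overlap and the choice of the grid,
$$\Big|\rho(\tilde v)-\sum_zq(z)\nu^J_{p_z,s}(\tilde v)\Big|\le C\zeta.$$
Together with (23) and (25), these estimates give
$$\rho(\tilde v)\le\Big(\frac{W^3}{\kappa\beta'^2}E_{YY}(\mathbf v)\Big)^{1/2}+C\zeta+o(1).$$

Put $u=R(f-\rho)$, so that $\int f\tilde v\,d\mu=\langle u,\tilde v\rangle_{H^1}+\rho(\tilde v)$. Approximate $u$ within $\zeta$ in $H^1$ by a smooth function. Proposition 1 then yields
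$$\langle u,\tilde v\rangle_{H^1}\le\|f-\rho\|_{H^{-1}}\|\mathbf v\|_X+C\zeta+o_P(1).$$
Since $\|\mathbf v\|_X^2+E_{YY}(\mathbf v)\le1$, we conclude that, uniformly in $\mathbf v$,
$$\langle\mathbf P_nf,\mathbf v\rangle\le\Big(\|f-\rho\|_{H^{-1}}^2+\frac{W^3}{\kappa\beta'^2}\Big)^{1/2}+C\zeta+o_P(1).$$
By (5), the readout is the square of the supremum of the left side. Let $\zeta\to0$ and $\beta'\uparrow\beta$, and take the infimum over $\rho$. ∎

### E. Proof of Theorem 1(b)

Expanding the square in (7) and optimizing over multiples of $\rho$ gives
$$\|f\|_{H^{-1}}^2-V(\beta,f)=\sup_{\rho\ne0}\frac{\langle f,R\rho\rangle_{L^2}^2}{\|\rho\|_{H^{-1}}^2+\mathbf W(\rho)^3/(\kappa\beta^2)}.\tag{26}$$
Let $\mathcal S_K$ be the span of $\phi_1,\dots,\phi_K$, and let $\tilde v_K$ be the projection of $\tilde v$ onto it. By (10) and the cell counts,
$$\|\mathbf v-\mathbf P_n\tilde v_K\|\le\big(C\lambda_{K+1}^{-1/2}+C_Kr\big)\|\mathbf v\|_X$$
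for signals on $X$. So (5) gives $\langle\mathbf f,\mathbf R\mathbf f\rangle^{1/2}\le C\lambda_{K+1}^{-1/2}+C_Kr$ for unit vectors $\mathbf f\perp\mathbf P_n\mathcal S_K$.

Since $0\preceq\mathbf R-\mathbf R^Y\preceq\mathbf R$, restricting $(\mathbf R-\mathbf R^Y)^{1/2}$ to $\mathbf P_n\mathcal S_K$ changes its norm by at most this amount, uniformly in $Y$.

On $\mathcal S_K$, the map $\mathbf P_n$ is asymptotically isometric. Apply part (a) to finite nets of the unit sphere of $\mathcal S_K$. The squared restricted norm, maximized over $Y$, then converges to the supremum of (26) on that sphere. Let $K\to\infty$. ∎

### F. Proof of Proposition 2

*Upper bound.* Take any graph sequence satisfying Assumption 1 and any $Y$ with $|Y|\le\beta m_*$. Let $\varphi$ be a smooth, compactly supported, $K$-Lipschitz extension of $Rf$, and put $t=\beta^{(d-1)/(d+1)}$. Apply (H1) to all $t$-heavy nodes, and then Lemma 1 with $\zeta=K$. The resulting $v$ is $2K$-Lipschitz, and $|v-\varphi|\le C\beta/t\le C$.

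If $v(x)\ne\varphi(x)$, then for some $p\ge1$ the ball $B(x,10rp)$ contains $p$ points of $Z$. By Vitali's covering lemma, $\{v\ne\varphi\}$ is covered by balls of radius at least $r$ whose radii sum to at most $50r|Z|\le C\beta/t$. By Proposition 1(i), it contains at most $Cn(\beta/t)^d$ samples. Testing (5) with $v$ and using (H2) and (H3) gives
$$\langle\mathbf P_nf,\mathbf R^Y\mathbf P_nf\rangle\ge\|f\|_{H^{-1}}^2-C(\beta/t)^d-C\beta t-o_P(1).$$
Theorem 1(a) now gives the upper bound in (8).

*Lower bound.* The function $Rf$ is smooth and nonconstant. For small $\ell$, choose $p,p'\in\mathcal M$ with $\|p-p'\|\le\ell$ and $Rf(p)-Rf(p')\ge c\ell$. Let $s$ be a small fixed multiple of $\ell$, and put $\rho=\nu^\infty_{p,s}-\nu^\infty_{p',s}$. Step 1 of Appendix D gives
$$\rho(Rf)\ge c\ell/2,\qquad\mathbf W(\rho)\le C\ell,\qquad\|\rho\|_{H^{-1}}^2\le C\ell^{2-d}.$$
Insert these bounds in (26), with $\ell$ a small multiple of $\beta^{2/(d+1)}$.

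*Large $\beta$.* The functionals of finite cost form a linear space containing every $\nu^\infty_{p,s}-\nu^\infty_{p',s}$. If $w\in H^1$ annihilates this space, then $\nu^\infty_{p,s}(w)=c_s$ does not depend on $p$. Summing (20) and the Poincaré inequality over a cover of bounded overlap gives $\|w-c_s\|_{L^2}\le Cs\|\nabla w\|_{L^2}$. Letting $s\to0$ shows that $w$ is constant.

The space is therefore dense among functionals of mean zero. By (7), $V(\beta,f)\to0$ when $f$ has mean zero. ∎

### G. Proof of Theorem 2

Part (b) follows from Theorem 1(a) and the lower bound in (8), along a subsequence on which $m\ge\beta m_*$ for some $\beta\in(0,1]$.

Put $T=R$ for part (a) and $T=\Pi$ for part (c), and write $T\phi_i=t_i\phi_i$. Let $\mathbf T=(\mathbf I+\mathbf L^Y)^{-1}$ and
$$e_i(Y)=\|\mathbf T\mathbf P_n\phi_i-t_i\mathbf P_n\phi_i\|.$$
By Assumption 2, each response has the form $\hat h(\lambda)=\psi(1/(1+\lambda))$, with $\psi$ continuous on $[0,1]$. The graph filter is $\psi(\mathbf T)$ and the limit filter is $\psi(T)$.

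For every $\zeta>0$ we have $|\psi(t)-\psi(t')|^2\le\zeta^2+C_\zeta|t-t'|^2$. The spectral theorem gives
$$\|\psi(\mathbf T)\mathbf P_n\phi_i-\mathbf P_n\psi(T)\phi_i\|^2\le\zeta^2\|\mathbf P_n\phi_i\|^2+C_\zeta e_i(Y)^2.$$
For a fixed $u\in L^2$, truncate its eigenfunction expansion. By the law of large numbers, the remainder contributes at most $2\|\psi\|_\infty$ times its $L^2$ norm, plus $o_P(1)$, to the filter error. This bound is uniform in $Y$.

As in the layer recursion of [1], the network error is at most a constant times the sum of the filter errors on the finitely many features of the limit network. Consequently, for every $\delta>0$ there are $K$ and $\theta>0$ with the following property. With probability tending to one, every $Y$ satisfying $\max_{i\le K}e_i(Y)\le\theta$ has network error at most $\delta$.

For part (a), Theorem 1(a) and (8), with $\beta$ arbitrarily small, give
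$$\max_{|Y|\le m}\|(\mathbf R-\mathbf R^Y)\mathbf P_n\phi_i\|^2\le\max_{|Y|\le m}\langle\mathbf P_n\phi_i,(\mathbf R-\mathbf R^Y)\mathbf P_n\phi_i\rangle\to0$$
in probability for $i\ge2$. By the maximum principle, the part of $\mathbf T\mathbf P_n\phi_i$ on $Y$ has norm at most $\|\phi_i\|_\infty\sqrt{|Y|/n}$. Also $e_1(Y)\le2\sqrt{|Y|/n}$, because $\mathbf T$ fixes constants. Proposition 1 now shows that $\max_Ye_i(Y)\to0$ in probability for each $i$.

For part (c), Proposition 2 and Appendix D give, for each $2\le i\le K$, a deterministic set of $O(m_*)$ points that lowers the readout of $\phi_i$ below $\theta^2$ with probability tending to one. Let $Y_n$ be the union of these sets. By monotonicity,
$$e_i(Y_n)^2=\|\mathbf T\mathbf P_n\phi_i\|^2\le\langle\mathbf P_n\phi_i,\mathbf R^{Y_n}\mathbf P_n\phi_i\rangle\le\theta^2.$$
Since $e_1(Y_n)\to0$, the proof is complete. ∎
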